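# Tuning the Weighted Myriad: Quadratically Many Jumps between the Mode and the Mean

Claude

*Autonomous unpublished manuscript*

The weighted myriad is a mode-type estimator when its linearity parameter $k$ is small and a weighted mean when $k$ is large. We study how irregular the passage between these limits can be for a fixed window of $N$ real samples with positive weights. We construct a window, with samples arbitrarily close to $\pm1$ and weights of very large dynamic range, whose output switches between the two levels at least $\lfloor N/4\rfloor^2$ times as $k$ increases. The window can be chosen so that minimizing the cost only to within a prescribed tolerance does not help. The quadratic order is optimal for such approximate filters, and for those jumps of the exact filter that lower its effective sample size by at least one half. For long jumps under randomly perturbed weights, it is optimal up to a factor $\log N$. With equal weights, the largest total decrease of the effective sample size falls from order $N^2$ to order $N\log N$, although the number of jumps can still be superlinear. For the unrestricted number of jumps, our upper bound is $4N^3$.

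**Keywords and phrases:** weighted myriad filters, linearity parameter, Cauchy likelihood, nonconvex M-estimation, path complexity, smoothed analysis.

## 1. INTRODUCTION

Much of the appeal of myriad filtering comes from a single tuning parameter. Gonzalez and Arce [1] proved that the weighted myriad tends to a weighted mean as $k\to\infty$ and to a selection-type estimator as $k\to0$. They plotted the output against $k$ for small data sets, and interpreted an increase of $k$ as the acceptance of more samples as reliable. They also asked weighted filters to be piecewise continuous in their weights. Since changing $k$ rescales all the weights, this raises two questions. How many pieces can the tuning curve have? And how far can the number of accepted samples be from increasing?

The known facts suggest an answer linear in $N$. For each $k$, the myriad minimizes a polynomial of degree $2N$, which has at most $N$ local minima [2]. For independent Cauchy samples with matched $k$, the number of local minima even stays bounded in probability [3]. Moreover, two fixed candidate outputs can exchange rank at most $N-1$ times, because the difference of their costs is a polynomial of degree less than $N$ in $k^2$.

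We know of no earlier bound on the number of jumps of the myriad. The closest work concerns other problems. Exact and approximate solution paths have been counted for convex programs such as the Lasso [4, 5]. Pardo-Simón and Sixsmith [6] constructed polynomials whose point of maximum modulus, on a growing circle, jumps a number of times linear in the degree.

In this paper we show that the linear guess is wrong. After the definitions of Section 2, we construct in Section 3 a window whose output alternates between two levels $\lfloor N/4\rfloor^2$ times. Section 4 proves quadratic upper bounds for approximate paths and for the total decrease of the effective sample size, and a nearly quadratic bound for long jumps under random weights. Section 5 shows that the quadratic behavior of the first two quantities is caused by the weights.

Several general techniques are borrowed. We pass to a piecewise linear limit on a logarithmic scale, as in [7]. We hold a solution until its error reaches the tolerance, as in [5]. We vary one random coordinate at a time, as in smoothed analysis [8, 9]. Finally, we break a symmetry with a small odd term, as in [6].

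## 2. THE TUNING PATH

### 2.1. Notation and finiteness

Fix real samples $x_1,\dots,x_N$, with $N\ge2$, and weights $w_i=W_i^2>0$. Write $t=\log k$ and

$$k_i=k/W_i,\qquad u_i=x_i-\beta,\qquad r_i=\sqrt{k_i^2+u_i^2},\qquad d_{ij}=|x_i-x_j|.$$

The weighted myriad of [1] minimizes over $\beta$ the logarithm of a product of distances,

$$F(\beta,t)=\sum_{i=1}^N\log r_i .$$

If $x$ is a sample nearest to $\beta$, then $|x_i-x|\le2|x_i-\beta|$, and so

$$r_i(x)\le 2r_i(\beta)\quad\text{for every } i. \tag{1}$$

**Definition 1** (tuning path). Let $m(t)=\min_\beta F(\beta,t)$. The *tuning path* $\hat\beta(t)$ is the smallest minimizer. A *jump* is a point where its one-sided limits, called the *endpoints*, differ. An *$\varepsilon$-path* on an interval is any function $\beta(t)$ with $F(\beta(t),t)\le m(t)+\varepsilon$ there.

**Property 1** (finiteness). *The tuning path is analytic except at fewer than $4N^3$ points. At these points its one-sided limits exist and are minimizers.*

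*Proof.* Put $s=k^2$ and $Q(\beta,s)=\prod_i(s+w_iu_i^2)$. Let $\beta_a(s)$ be the distinct algebraic functions solving $\partial_\beta Q=0$. There are at most $2N-1$ of them. They are integral over $\mathbb R[s]$, since the leading coefficient in $\beta$ is constant. By the Gauss–Lucas theorem, $\beta_a=O(|s|^{1/2})$ at infinity, so $z_a=Q(\beta_a,s)=O(|s|^N)$.

Multiply together, over ordered pairs, all the differences $\beta_a-\beta_b$ and $z_a-z_b$ that are not identically zero. The product is integral and Galois invariant. It is therefore a nonzero polynomial in $s$, of degree at most $(N+\frac12)(2N-1)(2N-2)<4N^3$.

Between its zeros, the $\beta_a$ are distinct and analytic, each is always real or never real, and any two $z_a$ agree everywhere or nowhere. Hence $\hat\beta$ follows one branch. The last assertion follows from continuity of the roots and of $m$. □

### 2.2. The effective sample size

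Let $\psi(z)=z/(1+z^2)$, $\psi_i=\psi(|u_i|/k_i)$, and $\sigma_i=k_i^2/r_i^2$. Then $\psi_i^2=\sigma_i(1-\sigma_i)$, and

$$F_t=\sum_i\sigma_i,\qquad F_{tt}=2\sum_i\psi_i^2\le\sum_i\psi_i,\qquad \operatorname{dist}(F_t,\mathbb Z)\le\min(1,F_{tt}). \tag{2}$$

The last inequality uses $\min(\sigma,1-\sigma)\le2\sigma(1-\sigma)$. We will also use $\psi(\lambda z)\le\max(\lambda,1/\lambda)\psi(z)$ for $\lambda,z>0$. For $c>0$ and $A\ge1$,

$$\int_{\mathbb R}\psi(ce^{-t})\,dt=\frac\pi2,\qquad \int_{\mathbb R}\min\{1,A\psi(ce^{-t})\}\,dt\le2+2\log A. \tag{3}$$

The score $\sigma_i$ is near 1 for a sample well inside its acceptance width $k_i$, and near 0 for an outlier. Thus $F_t$ is a smooth count of the accepted samples.

**Definition 2** (effective sample size). The *effective sample size* is $\nu(t)=F_t(\hat\beta(t),t)$. The *loss* of a jump is $\nu(t-)-\nu(t+)$. The *total loss* $\Lambda$ is the negative variation of $\nu$, ignoring its values at the exceptional points of Property 1.

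If raising $k$ never lowered the effective sample size, then $\Lambda$ would be zero.

**Property 2** (loss property). *Every jump has nonnegative loss, and*

$$\Lambda\le\int_{\mathbb R} F_{tt}(\hat\beta(t),t)\,dt.$$

*Proof.* If $\beta$ is a minimizer at $t_0$, then $F(\beta,\cdot)-m$ has a minimum at $t_0$. At regular points this gives $m'=\nu$ and $\nu'\le F_{tt}$. At exceptional points it gives $\nu(t_0+)\le\nu(t_0-)$. The integral therefore bounds the positive variation of $\nu$. Since $\nu\le N$ and $\nu(+\infty)=N$, the negative variation is no larger. □

At a minimizer,

$$0\le F_{\beta\beta}=\sum_i\frac{k_i^2-u_i^2}{r_i^4}, \tag{4}$$

so some sample satisfies $|u_j|\le 2k_j$.

**Definition 3** (long jump). The *anchor* of a minimizer is an index with smallest $k_j$ among those with $|u_j|\le2k_j$. A jump is *long* if its length is at least $5k_j$ for the anchor $j$ of each endpoint.

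## 3. A WINDOW WITH QUADRATICALLY MANY JUMPS

We use two competing clusters. Each has $q$ light samples at its center and $q$ heavy samples, called *stations*, at rapidly increasing distances from the center. As $k$ grows, the best station of a cluster accepts the light samples one by one, and each round of acceptances reverses the ranking of the clusters. The next station then takes over. From there the light samples are outliers again, so the same $q$ samples cause $q$ more reversals.

**Proposition 1.** *Let $N\ge4$, $q=\lfloor N/4\rfloor$, $\varepsilon>0$, and $0<\delta<1/2$. There are samples within $\delta$ of $\{-1,1\}$, positive weights, and a compact interval $I$ such that:*

*(i) every $\varepsilon$-path on $I$ stays within $\delta$ of $\{-1,1\}$, changes sign at least $q^2$ times, and has at least $q^2$ discontinuities;*

*(ii) the tuning path has at least $q^2$ long jumps with loss at least $1-\delta$.*

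*Both statements persist if each $W_i$ is multiplied by a factor in $[1/e,e]$.*

*Proof.* For $1\le i,j\le q$ and $s=\pm1$, put

$$e_j=2(q+1)(j-q-1),\qquad a_i^s=i+\frac{s(-1)^i}{4},$$

$$\Omega_j^s=\Omega+\sum_{l\ne j}\max(e_j,e_l)+jq(q+1)+\frac s8 .$$

The constant $\Omega$ is fixed below, and then $L$ is taken large. The window consists of:

- light samples at $s$, with $W=\exp(La_i^s)$;
- stations at $s(1-\exp(Le_j))$, with $W=\exp(L\Omega_j^s)$;
- $N-4q$ further samples at $1-\delta$, with $W=1$.

Let $t=L\tau$, with $\tau\in T=[e_1,-q-1]$, and let $I=LT$. All $o(1)$ terms refer to $L\to\infty$. They are uniform over $T$ and over the allowed changes of the weights.

*The limiting costs.* We have $\log r_i=\max(\log k_i,\log|u_i|)+O(1)$. Suppose that all $\Omega_j^s\ge-e_1$, and evaluate $F/L$ at station $j$ of cluster $s$. Up to $o(1)$, the station itself contributes $\tau-\Omega_j^s$, another station $l$ of its cluster contributes $\max(e_j,e_l)$, and a light sample of its cluster contributes $\max(\tau-a_i^s,e_j)$. The other samples contribute zero. Thus $F/L=G_{s,j}(\tau)+o(1)$, where

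$$G_{s,j}(\tau)=\tau-\Omega-\frac s8-jq(q+1)+\sum_{i=1}^q\max(\tau-a_i^s,e_j). \tag{5}$$

If $\beta$ is a sample other than a station, or is at least $\delta/2$ away from both $\pm1$, then

$$F/L\ge N(e_1-q-1)-o(1).$$

This bound does not involve $\Omega$. Fix $\Omega$ so large that all $\Omega_j^s\ge-e_1$ and all $G_{s,j}\le N(e_1-q-1)-1$ on $T$. For large $L$, every $\varepsilon$-path then stays within $\delta/2$ of $\{-1,1\}$. By (1), the least value of $F/L$ near $s$ is $G_s+o(1)$, where $G_s=\min_jG_{s,j}$.

*The best station.* Let $\tau=e_j+\theta$, with $0\le\theta\le q+1$. Since $0<a_i^s<q+1$, formula (5) gives

$$G_{s,l}-G_{s,j}\ge(l-j)q(q+1)-\sum_i(\theta-a_i^s)_+>0\qquad(l>j),$$

$$G_{s,l}-G_{s,j}\ge(j-l)q(q+1)-\sum_i(a_i^s-\theta)_+>0\qquad(l<j).$$

Station $j$ is therefore the best one in both clusters, and

$$G_+-G_-=-\frac14+\sum_i\big[(\theta-a_i^+)_+-(\theta-a_i^-)_+\big].$$

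The $i$th bracket is zero for $\theta\le i-\frac14$, equals $(-1)^{i+1}/2$ for $\theta\ge i+\frac14$, and is linear in between. Consequently,

$$G_+-G_-=(-1)^{i+1}(\theta-i)\qquad\text{for }|\theta-i|\le\tfrac14. \tag{6}$$

The pairs $(i,j)$ give $q^2$ disjoint intervals. At the two ends of each, opposite clusters win by $L/4-o(L)>\varepsilon$. This proves (i).

*The loss.* In each of these intervals, the tuning path jumps from the cluster with $a_i^s=i-\frac14$ to the other one. By (6), this happens at $\theta=i+o(1)$.

Consider either endpoint $\beta$. Its nearest sample is station $j$ of its cluster. Denote the position, width and distance term of this station by $x_*,k_*,r_*$. Applying (1) to the other terms gives $r_*(\beta)\le2^Nk_*$. This is exponentially smaller than the distance from $x_*$ to any other sample. Thus $r_l(\beta)/r_l(x_*)\to1$ for all other samples, and minimality forces $r_*(\beta)/k_*\to1$.

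It follows that the jump is long, and that

$$F_t(\beta,t)=1+\#\{l:a_l^s<\theta\}+o(1).$$

The effective sample size therefore falls from $i+1+o(1)$ to $i+o(1)$. □

**Remark 1.** The dynamic range of this example is far larger than in practical filters. An exponential range of $k$ is necessary for (ii): since $F_{tt}\le N/2$, the loss between $k'$ and $k''>k'$ is at most $N+(N/2)\log(k''/k')$.

## 4. OPTIMALITY OF THE QUADRATIC ORDER

### 4.1. Arbitrary samples and weights

At a minimizer, the samples on the two sides pull with equal force. This lets us bound each $\psi_i$ without knowing where the minimizer is.

**Property 3** (balance property). *Let $\beta$ be a minimizer at $t_0$. For all $t\ge t_0$ and all $i$,*

$$\psi_i(\beta,t)\le5\sum_{j\ne i}\psi(d_{ij}/k_i). \tag{7}$$

*Proof.* Assume $u_i\ne0$, and let $O$ index the samples strictly on the other side of $\beta$. At $t_0$ we have $\sum_ju_j/r_j^2=0$. Since $r_i$ increases with $t$,

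$$\frac{|u_i|}{r_i^2}\le\sum_{j\in O}\frac1{|u_j|}\qquad(t\ge t_0). \tag{8}$$

If some $j\in O$ has $|u_j|\le r_i$, then $|u_i|\le d_{ij}\le2r_i$. Hence $\psi(d_{ij}/k_i)\ge k_i|u_i|/(5r_i^2)=\psi_i/5$.

Otherwise $k_i<d_{ij}<2|u_j|$ for all $j\in O$, so $\psi(d_{ij}/k_i)\ge k_i/(4|u_j|)$. Multiplying (8) by $k_i$ completes the proof. □

By (2), (3) and (7), for $\beta$ and $t$ as in Property 3,

$$F_{tt}(\beta,t)\le g(t):=5\sum_{i\ne j}\psi(W_id_{ij}e^{-t}),\qquad\int_{\mathbb R}g\le\frac{5\pi}2N(N-1)<8N^2. \tag{9}$$

Put $h=\min(1,g)$.

**Proposition 2.** *For all samples and positive weights, $\Lambda\le8N^2$. In particular, at most $8N^2/\delta$ jumps have loss at least $\delta>0$. For $0<\varepsilon\le1$, every half-line $[t_0,\infty)$ carries a piecewise constant $\varepsilon$-path with at most $32N^2/\varepsilon$ changes.*

*Proof.* The first two assertions follow from (9) and Property 2.

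For the third, hold the value $\beta_0=\hat\beta(t_0+)$ until the error $R(t)=F(\beta_0,t)-m(t)$ first reaches $\varepsilon$, and then restart. Consider a completed step $[t_0,t_1]$. Put $\varphi(t)=F_{tt}(\beta_0,t)$, and let $\lambda$ be the negative variation of $\nu$ inside the step. We have $R'=F_t(\beta_0,t)-\nu(t)$ and $R'(t_0+)=0$.

If $R'\le1/2$ throughout the step, then $R'\le\operatorname{dist}(R',\mathbb Z)\le2h$, by (2) and (9). Otherwise $R'$ has grown by more than $1/2$. Hence

$$\int_{t_0}^{t_1}h\ge\frac\varepsilon2\qquad\text{or}\qquad\lambda+\int_{t_0}^{t_1}\varphi\ge\frac12. \tag{10}$$

In both cases $\lambda+\int_{t_0}^{t_1}g\ge\varepsilon/2$. The sum of these quantities over all steps is at most $16N^2$. □

Together with Proposition 1, this identifies three worst cases as $\Theta(N^2)$: the total loss, the number of jumps with loss at least $1/2$, and the number of discontinuities needed by an $\varepsilon$-path for fixed $\varepsilon$.

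### 4.2. Randomly perturbed weights

Proposition 2 leaves room for many exact jumps with tiny loss. For long jumps, a random change of the weights nearly removes this possibility.

**Proposition 3.** *Fix any samples and positive nominal weights, and let $0<\gamma\le1$. Add to the numbers $\log W_i$ independent variables uniform on $[-\gamma,\gamma]$. The expected number of long jumps of the tuning path is $O(\gamma^{-1}N^2\log N)$, with an absolute implied constant.*

*Proof.* Let $\beta$ be a minimizer with anchor $j$. In (4), a term with $|u_i|>2k_i$ is at most $-\frac35r_i^{-2}$. Every other term is at most $r_i^{-2}\le k_j^{-2}$. Hence $r_i\ge k_j/\sqrt{2N}$ for all $i$. Also, $|u_j|\le5k_j\psi_j$.

If $|u_i|<2|u_j|$, it follows that $\psi_i\le|u_i|/r_i\le10\sqrt{2N}\,\psi_j$. Otherwise $|u_i|/2\le d_{ij}\le3|u_i|/2$, and $\psi_i\le2\psi(d_{ij}/k_i)$. Applying (7) to $\psi_j$, we obtain

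$$F_{tt}(\beta,t)\le71N^{3/2}\sum_{i\ne j}\big[\psi(d_{ij}/k_i)+\psi(d_{ij}/k_j)\big].$$

Replacing the weights by their nominal values changes the right side by a factor at most $e$. By (3), there is thus a deterministic function $A_j$ with

$$\min(1,F_{tt}(\beta,t))\le A_j(t),\qquad\int_{\mathbb R} A_j=O(N\log N). \tag{11}$$

At most $16N^2$ jumps have loss above $1/2$. Consider any other long jump. Label its endpoints $\beta,\beta'$ so that $\beta$ has the larger $F_{tt}$, and let $j$ be the anchor of $\beta$. By Definition 3 and (2),

$$|x_j-\beta|\le2k_j,\quad|x_j-\beta'|\ge3k_j,\quad|F_t(\beta,t)-F_t(\beta',t)|\le2\min(1,F_{tt}(\beta,t)). \tag{12}$$

Use the coordinates $z_i=-\log k_i=\log W_i-t$. Let $S_j\subset\mathbb R^N$ be the set of $z$ admitting minimizers $\beta,\beta'$ that satisfy (12), with $j$ an anchor of $\beta$. We must count the visits to $S_j$ of a random line parallel to $\mathbf 1=(1,\dots,1)$.

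First consider lines parallel to the $j$th axis. Suppose that $k_j$ is lowered to $k_j'$, with the other widths fixed. The ratio $(k_j^2+u^2)/(k_j'^2+u^2)$ is strictly decreasing in $|u|$. Adding the two optimality inequalities therefore shows that every new minimizer is at least as close to $x_j$ as every old one. If both parameter points lie in $S_j$, then (12) gives $3k_j'\le2k_j$. So an axial segment of length $2\gamma$ meets $S_j$ at most five times.

The set $S_j$ is semialgebraic in the variables $k_i$, and by the preceding paragraph it has dimension at most $N-1$. Choose $\beta,\beta'$ semialgebraically on it. Apart from a set of dimension at most $N-2$, which the random line almost surely misses, $S_j$ is a finite union of smooth hypersurfaces on which $\beta,\beta'$ are smooth.

Differentiate the equality of their costs along such a hypersurface. Since $F_\beta=0$ at both points and $\partial F/\partial z_i=-\sigma_i$, the vector $(\sigma_i(\beta)-\sigma_i(\beta'))_i$ is normal to it. Its $j$th entry is at least $\frac15-\frac1{10}$. By (12), the unit normal $\mathbf n$ satisfies

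$$|\mathbf n\cdot\mathbf 1|\le20\min(1,F_{tt}(\beta,t))\,|\mathbf n_j|.$$

Let $p$ be the joint density of the $\log W_i$. By the area formula, the expected number of visits is

$$\int_{\mathbb R}\!\int_{S_j}p(z+t\mathbf 1)\,|\mathbf n\cdot\mathbf 1|\,dS\,dt\le20\int_{\mathbb R}A_j(t)\int_{S_j}p(z+t\mathbf 1)\,|\mathbf n_j|\,dS\,dt .$$

Projection along the $j$th axis bounds the last inner integral by $5/(2\gamma)$. Now sum over $j$ and use (11). □

The example of Proposition 1 keeps its $\lfloor N/4\rfloor^2$ long jumps under every such perturbation. For fixed $\gamma$, the bound is therefore sharp up to the logarithm.

## 5. REMOVING THE WEIGHTS: THE SAMPLE MYRIAD

### 5.1. Total loss and approximate paths

Throughout this section all weights equal 1.

**Proposition 4.** *For the sample myriad, $\Lambda\le170N\log N$. For $0<\varepsilon\le1$, the $\varepsilon$-path of Proposition 2 has $O(\varepsilon^{-1}N\log N)$ changes.*

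*Proof.* We may assume that the samples are not all equal. Define

$$n_j(t)=\sum_i\frac{k}{k+d_{ij}},\qquad g_1(t)=170\sum_j\frac{n_j'(t)}{n_j(t)}.$$

Each $n_j$ is increasing, with values in $[1,N]$, so $\int g_1\le170N\log N$. We claim that $F_{tt}\le g_1$ at every minimizer.

Rescale so that $k=1$. Put $B=\sum_i\psi_i$ and $J=\{j:|u_j|\le2\}$. By (4),

$$\sum_i\psi_i^2\le\sum_i\sigma_i^2\le|J|+\tfrac14\sum_i\psi_i^2.$$

Thus $F_{tt}\le\min(B,3|J|)$. By stationarity, the $\psi_i$ on each side of $\beta$ sum to $B/2$. This is the angle condition of [1, Proposition 4].

Fix $j\in J$ and an open side of $\beta$ that does not contain $x_j$. Samples on that side have $|u_i|\le d_{ij}\le|u_i|+2$, so $d_{ij}/(1+d_{ij})^2\ge\psi_i/10$. Hence $n_j'\ge B/20$. On the other hand,

$$n_j\le|J|+\sum_{i\notin J}\frac1{|u_i|-1}\le|J|+\frac52B.$$

Therefore

$$\sum_{j\in J}\frac{n_j'}{n_j}\ge\Big(\frac{20}B+\frac{50}{|J|}\Big)^{-1}\ge\frac{F_{tt}}{170}.$$

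This proves the claim, and Property 2 gives the bound on $\Lambda$.

Next, every nonzero $d_{ij}$ is within a factor $N$ of a gap between consecutive samples. Thus $g\le5N^3\sum_{\text{gaps }d}\psi(de^{-t})$, and (3) gives $\int h=O(N\log N)$.

By (10), it remains to count the steps with $\int\varphi\ge1/4$. The logarithmic derivatives of $\varphi$ and $g_1$ are at most 2 in absolute value.

- If the step has length less than 1, then $\varphi(t)\le e^2g_1(t_0)\le e^4g_1(t)$. So $\int g_1\ge e^{-4}/4$ over the step.
- If it has length at least 1, then either $\varphi\le1$ throughout, or $\varphi\ge e^{-2}$ on a subinterval of length 1. Since $h\ge\min(1,\varphi)$, both alternatives give $\int h\ge e^{-2}$ over the step.

There are $O(N\log N)$ steps of each kind. □

**Proposition 5.** *For every $\varepsilon>0$ and all large $N$, there are $N$ distinct samples with $\Lambda\ge cN\log N$, where $c>0$ is absolute. For these samples, every $\varepsilon$-path on a suitable compact interval has at least $N/6-1$ discontinuities.*

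*Proof.* Given a set $X$ of $n\ge2$ distinct samples, with cost $F_X$, form the $2n+1$ samples

$$X'=\eta^4X\ \cup\ (1+\eta^2X)\ \cup\ \{1-\eta\}.$$

Let $\eta\to0$, with $\kappa$ ranging over a compact subinterval of $(0,\infty)$.

For $k=\eta^4\kappa$ and bounded $y$, the cost at $\beta=\eta^4y$ is

$$4n\log\eta+F_X(y,\log\kappa)+o(1).$$

With $O(1)$ in place of $o(1)$, this is a lower bound for all $\beta\le1/2$. For $\beta>1/2$, inequality (1), applied to the last two groups, bounds the cost below by $(2n+3)\log\eta-O(1)$. This is far from minimal, since $4n>2n+3$.

For $k=\eta^2\kappa$ and bounded $y$, the cost at $\beta=1+\eta^2y$ is

$$(2n+1)\log\eta+F_X(y,\log\kappa)+o(1).$$

With $O(1)$, this is a lower bound whenever $|\beta-1|\le\eta/2$. Elsewhere the cost is at least $2n\log\eta-O(1)$.

Thus $X'$ reproduces the problem for $X$ in two successive ranges of $k$. In each range, an $\varepsilon$-path for $X'$ rescales to an $(\varepsilon+1)$-path for $X$. Between the ranges it moves from near 0 to near 1, and it cannot take the value $1/2$, where the cost stays bounded. So if $X$ forces $K$ discontinuities at tolerance $\varepsilon+1$, then $X'$ forces $2K+1$ at tolerance $\varepsilon$.

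The total loss is the supremum of the total decrease of the averages of $\nu$ over finitely many successive intervals. These averages are difference quotients of $m$, so they converge in both ranges. For $X$, we may take the first average near 1 and the last near $n$, because $m(t)=t+O(1)$ at $-\infty$ and $m(t)=nt+o(1)$ at $+\infty$. Concatenating the two lists of intervals gives

$$\liminf_{\eta\to0}\Lambda(X')\ge2\Lambda(X)+n-1.$$

Starting from two samples, $r$ iterations give $3\cdot2^r-1$ samples, $2^r-1$ forced discontinuities, and total loss at least $r2^{r-1}-1$. Other values of $N$ are reached by adding very distant samples one at a time. Each changes the relevant costs by a constant plus $o(1)$, and the cost near the new sample is far from minimal. □

### 5.2. Exact jumps

Even with equal weights, the number of jumps is not $O(N)$. We use the identity $F=\log|P(\beta+\mathrm ik)|$, where $P$ is the monic polynomial whose roots are the samples.

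**Proposition 6.** *There are windows of $N$ samples whose sample myriad has at least $\big(\frac1{4\pi}-o(1)\big)N\log N$ jumps, each of which changes its sign.*

*Proof.* Let $n=\lfloor N/\log N\rfloor$ and $p=\lfloor N/2\rfloor-n-1$.

First take $j\ge1$ samples at 0 and one at 1, with linearity parameter $\kappa\ge1$. The cost is strictly convex on $[0,1]$, so its minimizer $y$ is unique and continuous in $\kappa$. At $\kappa=1$, stationarity gives $jy\ge(1-y)/2$, that is, $y\ge1/(2j+1)$. As $\kappa\to\infty$, the angle $\arctan(y/\kappa)$ tends to zero. Hence $\operatorname{Re}(y+\mathrm i\kappa)^p$ changes sign at least

$$\frac p\pi\arctan\frac1{2j+1}-1$$

times.

Now let $Y=\{0,L,L^2,\dots,L^{n-1}\}$, with $L$ large. When the linearity parameter is of order $L^j$, the cost at $L^l$, for $l>j$, exceeds the cost at 0 by

$$\tfrac12(l-j)(l+j-1)\log L+O(1).$$

By (1), the sample nearest to a minimizer is one of the first $j+1$. The distant terms are then constant up to $O(1)$, so the minimizers are $O(L^j)$. On that scale the distant terms are constant up to $o(1)$, and the rescaled minimizers converge to that of the preceding problem.

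Fix $L$ large and sum over $j<n$. We obtain $\kappa_0<\dots<\kappa_K$, with

$$K\ge\frac p{2\pi}\log n-O(N),$$

such that $\operatorname{Re}(y+\mathrm i\kappa_l)^p$ has the same nonzero sign at all minimizers $y$ for $Y$ at $\kappa_l$, and this sign alternates with $l$.

Define

$$Q(z)=\prod_{y\in Y}\big(z^2-(1+\eta y)^2\big),\qquad R(z)=\prod_{l=2}^{p+2}(z^2-l^2),\qquad S(z)=\frac{z(z^2-1)^p}{R(z)},$$

with an extra factor $z$ in $Q$ if $N$ is odd. Since the roots of $R$ are simple, the monic polynomial $P_\xi=QR(1+\xi S)$ has $N$ real roots for small $\xi$. These roots are our samples.

At $\xi=0$ the cost is even in $\beta$. Let $k=\eta\kappa$, with $\kappa\in[\kappa_0,\kappa_K]$, and let $\eta\to0$. The least cost near $\pm1$ is $n\log\eta+O(1)$, while away from these points the cost is at least $\log\eta-O(1)$. The minimizers are therefore $\pm(1+\eta y)$, with $y$ approaching the set of minimizers for $Y$. Furthermore,

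$$S(1+\eta\zeta)=\frac{(2\eta)^p}{R(1)}\big(\zeta^p+o(1)\big),\qquad\operatorname{Re}S(-\bar z)=-\operatorname{Re}S(z).$$

Fix $\eta$ small. At $k=\eta\kappa_l$, the function $\operatorname{Re}S(\beta+\mathrm ik)$ is negative at all minimizers on one side of zero and positive at those on the other. The favored side alternates with $l$.

Passing to $P_\xi$ adds $\xi\operatorname{Re}S+O(\xi^2)$ to the cost, uniformly in $\beta$ and in this range of $k$. For small $\xi>0$, all minimizers at $\eta\kappa_l$ thus lie on the favored side. Throughout the range they remain near $\pm1$, so each of the $K$ alternations requires a jump. □

## 6. CONCLUSIONS

The linear and mode properties cannot be strengthened to a monotone transition, or to one with linearly many pieces. As $k$ increases, a weighted myriad can alternate between two levels quadratically often. The worst total loss of effective sample size is $\Theta(N^2)$ with positive weights and $\Theta(N\log N)$ with equal weights. At a fixed tolerance, following the weighted myriad requires $\Theta(N^2)$ changes of output in the worst case.

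Two gaps remain. For equal weights, our bounds on approximate paths differ by a factor $\log N$. For the number of all exact jumps, including those with arbitrarily small loss, we have only the upper bound $4N^3$, against lower bounds of order $N^2$ with weights and $N\log N$ without them.
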